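# Existence and relaxation for multi-phase topology optimisation of elastic structures in Stokes flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the topology optimisation of a multi-phase linear elastic structure loaded by steady Stokes flow. The coupling is one way, and sealed cavities remain filled with fluid. First we show that a bound on the elastic compliance makes the flows relatively compact in $H^1$, and that every limit is again a Stokes flow past an obstacle. This holds in every dimension $d\ge2$, with no assumption on the regularity or topology of the structures. Consequently, the perimeter-penalised problem has a solution among measurable designs whenever it is feasible. For one incompressible solid and no volume constraint, no regularisation is needed.

We then identify the relaxed problem for unpenalised designs with upper bounds on the phase volumes. When feasible, it has a solution and is the limit of the ersatz-material problems. If the outer shape of the structure ranges over an $L^1$-compact family of open sets, it has the same optimal value as the exact problem. For any number of isotropic incompressible phases, its energy is explicit.

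## 1. Introduction

A structure immersed in a flow carries a load that depends on its own shape. Such structures are now designed by topology optimisation, using density methods [3], body-fitted level-set methods [4], and unfitted finite elements [2]. Wegert, Berggren, and Challis [1] recently extended unfitted shape calculus to several level-set functions, and computed a two-material structure of small compliance in Stokes flow. They had to penalise detached pieces of solid, which the optimiser could otherwise use to disturb the flow. It is natural to ask whether excluding these pieces makes the problem well posed, or whether thin attached pieces can play the same role.

The difficulty is the no-slip condition. A cloud of obstacles with vanishing volume and perimeter can leave a Brinkman friction term in the limit [5,6], so that the limiting flow does not correspond to any shape. For this reason, shape optimisation with a Dirichlet condition generally has no solution [7], and a perimeter bound does not restore compactness of the states. The classical existence theorems impose a uniform cone condition [8], a capacity condition [9], a bound on the number of holes in the plane [10], or monotonicity of the objective [11].

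For viscous flow, Garcke and Hecht [12] treat general objectives by a phase-field method and pass to the sharp-interface limit under additional assumptions. Bucur et al. [13] prove existence for the drag with Navier slip and controlled surface area, and Francfort et al. [14] study force-free obstacles in the plane. For elastic structures under a prescribed load, relaxation is well developed [15,16], and the light-structure limit is now known for general elasticity tensors [17]. Perimeter penalisation [18] has been extended to loading by a prescribed pressure [19]. To our knowledge, neither an existence theorem free of geometric restrictions nor a relaxation is available when the load comes from a flow.

Here we show that the elastic problem supplies the compactness that the flow problem lacks. There are three main results.

1. **Compactness (Theorem 3.3).** Along any sequence of designs with bounded compliance, a subsequence of the flows converges strongly in $H^1$ to the Stokes flow past a measurable set. No Brinkman term appears.
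2. **Existence (Theorem 4.1).** The multi-phase problem with volume constraints and any positive perimeter penalty has a solution, if it is feasible. One may add any flow objective that is bounded below and strongly lower semicontinuous. For one incompressible solid without a volume constraint, the penalty can be dropped.
3. **Relaxation (Theorems 5.6 and 5.7).** Without the penalty, minimising sequences may form fluid-filled composites. We identify their energy. It is a lower bound for the exact problem and the limit of the ersatz-material problems. It is sharp for the exact problem when the composite lies in an open region of stagnant fluid.

Throughout, designs are measurable partitions and sealed cavities contain incompressible fluid. Remark 2.3 compares this convention with that of [1].

Several tools come from earlier work. A single momentum balance for fluid and solid is used in monolithic formulations [3]. Relaxation through the complementary energy and an ersatz material follows [15,16], and our lower bound uses the blow-up method as in [20]. The optimality of simple laminates for incompressible mixtures goes back to Kohn and Lipton [21]. The new ingredient is the use of the elastic stress to control the flow.

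The article is organised as follows. Section 2 formulates the problem for arbitrary designs. Section 3 proves compactness and derives a consequence for unfitted discretisations. Sections 4 and 5 treat existence and relaxation. Section 6 gives examples, and Section 7 concludes.

## 2. Multi-phase fluid–structure interaction

### 2.1. The sequential problem

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\Gamma_D\subset\partial D$ be relatively open, with both $\Gamma_D$ and $\Gamma_N=\partial D\setminus\overline{\Gamma_D}$ non-empty. Given a divergence-free $g\in H^1(D)^d$, set
$$
V=\{v\in H^1(D)^d: v=0\text{ on }\Gamma_D\},\qquad U=\{u\in g+V:\operatorname{div}u=0\}.
$$
Let $\ell\in V'$ be the work of a given traction on $\Gamma_N$, possibly zero.

We write $\varepsilon(v)$ for the symmetric gradient, $\mathbb S$ for the symmetric matrices, and $\tau^D=\tau-\frac1d(\operatorname{tr}\tau)I$. The $L^2(A)$ norm is $\|\cdot\|_A$, with the subscript omitted when $A=D$.

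We use two standard properties of $V$. First, $\|\varepsilon(v)\|$ is an equivalent norm, by Korn's inequality. Second, $\operatorname{div}:V\to L^2(D)$ is onto. This follows from Bogovskii's theorem [22, Ch. III], which says that on a bounded Lipschitz domain the divergence has a bounded right inverse from mean-zero $L^2$ functions to $H^1_0$. Any closed space between $H_0^1(D)^d$ and $H^1(D)^d$ with these two properties would serve equally well.

There are $m$ solid phases, and phase $0$ is the fluid. Let $\Delta\subset\mathbb R^{m+1}$ be the simplex whose vertices are the basis vectors $e_0,\dots,e_m$. A *relaxed design* is a measurable map $\theta:D\to\Delta$, and its *solid region* is
$$
\Omega(\theta)=\{\theta_0<1\}.
$$
A *design* $\chi$ is a relaxed design whose values are vertices. Every partition defined by level-set functions is a design.

**Assumption 2.1.** The complementary energy of solid $i$ is a quadratic form $q_i$ on $\mathbb S$ with $c|\tau^D|^2\le q_i(\tau)\le C|\tau|^2$, where $c>0$.

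This covers $q_i(\tau)=\mathsf C_i^{-1}\tau:\tau$ for any positive definite elasticity tensor $\mathsf C_i$. It also covers incompressible solids, for which $q_i(\tau)=|\tau^D|^2/(2\mu_i)$. We put $q(\chi,\tau)=\sum_{i\ge1}\chi_iq_i(\tau)$.

The fluid has unit viscosity. The *Stokes flow* $u_\theta$ is the unique minimiser of
$$
\mathcal E(u)=\|\varepsilon(u)\|^2-\ell(u-g)\quad\text{over}\quad\{u\in U:u=0\text{ a.e. in }\Omega(\theta)\}, \tag{2.1}
$$
provided that this set is non-empty.

For a design with solid region $\Omega$, the one-way coupled problem is solved in two steps. First, find $u\in U$ vanishing in $\Omega$ and $p\in L^2(D\setminus\Omega)$ such that
$$
L(v):=\ell(v)-\int_{D\setminus\Omega}(2\varepsilon(u)-pI):\varepsilon(v)=0\qquad\text{for all }v\in V\text{ vanishing in }\Omega. \tag{2.2}
$$
For general $v\in V$, the value $L(v)$ then depends only on $v|_\Omega$ and is the work of the load on the structure. Second, with $\mathsf C=\sum_{i\ge1}\chi_i\mathsf C_i$, find a displacement $w\in V$ such that
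$$
\int_\Omega\mathsf C\varepsilon(w):\varepsilon(v)=L(v)\qquad\forall v\in V. \tag{2.3}
$$
Only $w|_\Omega$ is relevant here.

### 2.2. Total-stress formulation

The usual estimates for (2.2) and (2.3) degenerate with the geometry. We avoid them by combining the two stresses into one field on $D$. A *state* of a relaxed design $\theta$ is a pair $(u,\Sigma)\in U\times L^2(D;\mathbb S)$ such that
$$
\int_D\Sigma:\varepsilon(v)=\ell(v)\qquad\forall v\in V, \tag{2.4}
$$
$$
u=0\ \text{ a.e. in }\Omega(\theta),\qquad \Sigma^D=2\varepsilon(u)\ \text{ a.e. in }D\setminus\Omega(\theta). \tag{2.5}
$$
In particular, $\operatorname{div}\Sigma=0$ in $D$.

We will repeatedly use that the gradient of an $H^1$ function vanishes almost everywhere on its zero set. Testing (2.4) with divergence-free fields that vanish in $\Omega(\theta)$ therefore gives the Euler equation of (2.1). Hence $u=u_\theta$ for every state.

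The *compliance* of a design is
$$
\mathcal C(\chi)=\inf\Big\{\int_Dq(\chi,\Sigma):(u,\Sigma)\text{ is a state of }\chi\Big\},\qquad\inf\emptyset=\infty. \tag{2.6}
$$

**Proposition 2.2.** *Let $q_i(\tau)=\mathsf C_i^{-1}\tau:\tau$. Suppose that (2.2) has a unique solution $(u,p)$ and that (2.3) has a solution $w$. Then $\mathcal C(\chi)=\int_\Omega\mathsf C\varepsilon(w):\varepsilon(w)$.*

*Proof.* Let $\Sigma$ equal $2\varepsilon(u)-pI$ in the fluid and $\mathsf C\varepsilon(w)$ in the solid. Then $(u,\Sigma)$ is a state with the stated energy. Any other state also yields a solution of (2.2), so its stress is $\Sigma+\tau$ with $\tau=0$ in the fluid. By (2.4), $\int_\Omega\tau:\varepsilon(w)=0$. Thus $\int q(\chi,\Sigma+\tau)=\int q(\chi,\Sigma)+\int q(\chi,\tau)$. ∎

Thus (2.6) is the usual compliance in the standard setting of a Lipschitz design without isolated solid or fluid volumes.

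**Remark 2.3.** A detached solid body admits a state only if the fluid exerts no net force or torque on it. Definition (2.6) therefore excludes the load-absorbing isolated volumes that are penalised in [1].

In a sealed cavity, (2.2) leaves a constant pressure undetermined. Minimising over it gives $\int_{\rm cavity}\operatorname{div}w=0$, the condition for trapped incompressible fluid. In [1] this pressure is instead set to zero. That choice still gives a state, so our compactness theorem and lower bounds apply to it. Our existence and sharpness results concern filled cavities.

## 3. Compactness of flows under bounded compliance

### 3.1. Preliminaries

In this section $\ell$ may be any element of $V'$. For $u\in U$ and $\Sigma$ satisfying (2.4), define the *reaction stress*
$$
\sigma=\Sigma^D-2\varepsilon(u).
$$
For a state with solid region $\Omega$, we have
$$
\sigma=\Sigma^D\,1_\Omega,\qquad \sigma:\varepsilon(u)=0\quad\text{a.e. in }D. \tag{3.1}
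$$
For a state of a design, it follows that $c\|\sigma\|^2\le\int_Dq(\chi,\Sigma)$.

**Lemma 3.1.** *If $u\in U$ and $\Sigma$ satisfies (2.4), then*
$$
\|u\|_{H^1}+\|\Sigma\|\le C\big(\|g\|_{H^1}+\|\ell\|_{V'}+\|\sigma\|\big), \tag{3.2}
$$
*where $C$ depends only on $D$ and $V$. If $(u',\Sigma')$ is another such pair with load $\ell'$, then*
$$
2\|\varepsilon(u-u')\|^2=(\ell-\ell')(u-u')-\int_D(\sigma-\sigma'):\varepsilon(u-u'). \tag{3.3}
$$

*Proof.* For divergence-free $v\in V$, equation (2.4) reads $\int_D(2\varepsilon(u)+\sigma):\varepsilon(v)=\ell(v)$. Taking $v=u-g$ bounds $u$, and hence $\Sigma^D$. Subtracting the equations for two pairs and taking $v=u-u'$ gives (3.3).

The pressure $p=-\operatorname{tr}\Sigma/d$ satisfies $\int_Dp\operatorname{div}v=\int_D\Sigma^D:\varepsilon(v)-\ell(v)$ for all $v\in V$. Choosing $v$ with $\operatorname{div}v=p$ and $\|v\|_{H^1}\le C\|p\|$ bounds $p$. ∎

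The states of a design form a closed convex set. By (3.2), the infimum in (2.6) is attained whenever it is finite.

### 3.2. The conceptual approach

A state solves the Stokes equations on the whole of $D$ with the force $\operatorname{div}\sigma$. The compliance bounds $\sigma$ in $L^2$, and $\sigma$ is supported in the solid. A solid of vanishing volume can therefore exert no force in the limit. Moreover, $\sigma$ does no work on the flow, and this turns weak convergence into strong convergence. The following estimate shows the mechanism in its simplest form.

**Proposition 3.2.** *States with solid regions $\Omega$ and $\Omega'$ satisfy*
$$
4\|\varepsilon(u-u')\|^2\le\int_{\Omega\setminus\Omega'}|\Sigma^D|^2+\int_{\Omega'\setminus\Omega}|\Sigma'^D|^2 .
$$

*Proof.* In (3.3), $\varepsilon(u-u')$ vanishes in $\Omega\cap\Omega'$, and $\sigma-\sigma'$ vanishes outside $\Omega\cup\Omega'$. Apply the Cauchy–Schwarz inequality on the remaining set. ∎

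### 3.3. Compactness

For later use, we allow a small error in the fluid's constitutive law.

**Theorem 3.3.** *Let $\chi^n$ be designs with solid regions $\Omega^n$. Let $u_n\in U$ vanish a.e. in $\Omega^n$, and let $\Sigma_n$ satisfy (2.4) with loads $\ell_n\to\ell$ in $V'$. Suppose that*
$$
\sup_n\|\sigma_n\|<\infty,\qquad\|\sigma_n\|_{D\setminus\Omega^n}\to0. \tag{3.4}
$$
*Then, along a subsequence,*
$$
\chi^n\overset{*}{\rightharpoonup}\theta\ \text{in }L^\infty,\qquad\Sigma_n\rightharpoonup\Sigma\ \text{in }L^2,\qquad u_n\to u\ \text{strongly in }H^1,
$$
*and $(u,\Sigma)$ is a state of $\theta$.*

*In particular, $\{u_\chi:\mathcal C(\chi)\le M\}$ is relatively compact in $H^1(D)^d$ for each $M<\infty$, and each of its limit points is the Stokes flow past a measurable set.*

*Proof.* By (3.2), we may assume that $\chi^n\overset*\rightharpoonup\theta$, $\Sigma_n\rightharpoonup\Sigma$, and $u_n\rightharpoonup u$ in $H^1$. Then $u\in U$, equation (2.4) holds, and $\sigma_n\rightharpoonup\sigma=\Sigma^D-2\varepsilon(u)$.

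Since $u_n\to u$ in $L^2$,
$$
\int_D(1-\theta_0)|u|=\lim_n\int_D(1-\chi_0^n)|u_n|=0. \tag{3.5}
$$
Thus $u=0$ a.e. in $\Omega(\theta)$.

On $A=\{\theta_0=1\}$ we have $|A\cap\Omega^n|\to\int_A(1-\theta_0)=0$. Therefore
$$
\int_A|\sigma_n|\le|A\cap\Omega^n|^{1/2}\|\sigma_n\|+|D|^{1/2}\|\sigma_n\|_{D\setminus\Omega^n}\to0.
$$
Hence $\sigma=0$ a.e. in $A$, and $(u,\Sigma)$ is a state of $\theta$.

Finally, (3.3) gives
$$
2\|\varepsilon(u_n-u)\|^2=(\ell_n-\ell)(u_n-u)-\int_D\sigma_n:\varepsilon(u_n)+\int_D\sigma_n:\varepsilon(u)+\int_D\sigma:\varepsilon(u_n-u).
$$
The first and last terms tend to zero. The second does so by (3.4), because $\varepsilon(u_n)=0$ in $\Omega^n$. The third tends to $\int_D\sigma:\varepsilon(u)$, which is zero by (3.1). Korn's inequality gives strong convergence.

For the last assertion, note that the minimising states of designs with $\mathcal C\le M$ satisfy (3.4). ∎

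In particular, a cloud of vanishing volume that produces a non-zero Brinkman force cannot be held in place by ligaments of vanishing volume at bounded compliance.

### 3.4. Unfitted approximation

Theorem 3.3 also implies that a fixed mesh can approximate all these flows at once, without resolving their geometry. We need one more lemma.

**Lemma 3.4.** *Let $\chi^n\overset*\rightharpoonup\theta$, where $u_\theta$ exists. Suppose that $w_n\in g+V$ satisfies $\limsup_n\mathcal E(w_n)\le\mathcal E(u_\theta)$, $\operatorname{div}w_n\rightharpoonup0$, and $\|w_n\|_{\Omega^n}\to0$. Then $w_n\to u_\theta$ in $H^1$.*

*Proof.* The sequence is bounded. Any weak limit $w$ lies in $U$ and vanishes in $\Omega(\theta)$, as in (3.5). Since $\mathcal E(w)\le\mathcal E(u_\theta)$, uniqueness gives $w=u_\theta$. The energy bound then gives $\|\varepsilon(w_n)\|\to\|\varepsilon(u_\theta)\|$, and hence strong convergence. ∎

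Let $V_h\subset V$ and $P_h\subset L^2(D)$ be finite element spaces, with $P_h$ asymptotically dense. Assume that there are uniformly bounded linear Fortin operators $\Pi_h:V\to V_h$ such that, for every $v\in V$,
$$
\operatorname{div}(\Pi_hv-v)\perp P_h,\qquad\Pi_hv\to v\ \text{in }H^1,\qquad\|\Pi_hv-v\|\le Ch\|v\|_{H^1}.
$$
Let $u_{\chi,h}$ minimise the volume-penalised energy $\mathcal E(u)+\alpha_h\|u\|^2_{\Omega(\chi)}$ over those $u\in g+V_h$ with $\operatorname{div}u\perp P_h$.

**Corollary 3.5.** *If $\alpha_h\to\infty$ and $h^2\alpha_h\to0$, then for every $M<\infty$,*
$$
\lim_{h\to0}\ \sup_{\mathcal C(\chi)\le M}\|u_{\chi,h}-u_\chi\|_{H^1}=0.
$$

*Proof.* Take $h_n\to0$ and designs with $\mathcal C(\chi^n)\le M$. Along a subsequence, $\chi^n\overset*\rightharpoonup\theta$ and $u_{\chi^n}\to u_\theta$. The competitor $z_n=g+\Pi_{h_n}(u_{\chi^n}-g)$ tends to $u_\theta$ in $H^1$ and satisfies $\|z_n\|_{\Omega^n}\le Ch_n$. Hence $w_n=u_{\chi^n,h_n}$ obeys
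$$
\mathcal E(w_n)+\alpha_{h_n}\|w_n\|^2_{\Omega^n}\le\mathcal E(u_\theta)+o(1).
$$
Thus $w_n$ is bounded, $\|w_n\|_{\Omega^n}\to0$, and $\operatorname{div}w_n\rightharpoonup0$. Lemma 3.4 gives $w_n-u_{\chi^n}\to0$. Since the original sequence was arbitrary, the claim follows. ∎

## 4. Existence of optimal designs

Let $B\subset D$ be an open designable region. From now on, all designs and relaxed designs on $D$ agree outside $B$ with a fixed design $\bar\chi$. This accounts for prescribed supports and for regions that must remain fluid.

Let $\Phi:U\to\mathbb R$ be bounded below and lower semicontinuous for strong $H^1$ convergence. No convexity or monotonicity is required. Define
$$
J(\chi)=\Phi(u_\chi)+\mathcal C(\chi),\qquad\operatorname{Per}(\chi)=\sum_{i=1}^m\operatorname{Per}(\{\chi_i=1\};D),
$$
with $J=\infty$ when there is no state. The objective in [1] corresponds to $m=2$ and $\Phi=0$.

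**Theorem 4.1.** *Each of the following problems has a solution among measurable designs, provided that some admissible design has a finite objective.*

1. *Given $\gamma>0$, minimise $J+\gamma\operatorname{Per}$, with the vector of phase volumes constrained to a closed set.*
2. *For $m=1$ and $q_1(\tau)=|\tau^D|^2/(2\mu)$, minimise $J$ with no further constraint.*
3. *For $m=1$ and $\kappa>0$, minimise $\Phi(u_\chi)$ among designs that have a state satisfying the von Mises condition $|\Sigma^D|\le\kappa$ a.e. in the solid.*

*In case 3, the optimal flow is continuous in $D$ and is a smooth solution of the Stokes equations in the open set $\{u\neq0\}$.*

*Proof.* Take a minimising sequence. In cases 1 and 2 use the states that attain (2.6), and in case 3 use the given states. In each case (3.4) holds, so Theorem 3.3 provides a limit $(\theta,u,\Sigma)$ with $\Phi(u)\le\liminf\Phi(u_n)$.

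In case 1, compactness in $BV$ gives $\chi^n\to\theta$ in $L^1$. Thus $\chi=\theta$ is a design that satisfies the volume constraint, and $\operatorname{Per}(\chi)\le\liminf\operatorname{Per}(\chi^n)$. Moreover, $\chi_i^n\Sigma_n\rightharpoonup\chi_i\Sigma$ in $L^2$. Convexity yields
$$
\mathcal C(\chi)\le\sum_{i\ge1}\int_Dq_i(\chi_i\Sigma)\le\liminf_n\sum_{i\ge1}\int_Dq_i(\chi_i^n\Sigma_n)=\liminf_n\mathcal C(\chi^n).
$$

In cases 2 and 3, let $\chi$ be the design whose solid region is $\Omega(\theta)$. It agrees with $\bar\chi$ outside $B$ and has the state $(u,\Sigma)$. Since $\sigma_n\rightharpoonup\sigma$, in case 2 we have $\mathcal C(\chi)\le\|\sigma\|^2/(2\mu)\le\liminf\mathcal C(\chi^n)$. In case 3 we have $|\sigma|\le\kappa$ a.e. In every case, $\chi$ is a minimiser.

In case 3, $-\Delta u+\nabla p=\operatorname{div}\sigma$ in $D$ with $\sigma\in L^\infty$. The interior $L^r$ estimate for the Stokes system [22, Ch. IV] gives $u\in W^{1,r}_{\rm loc}$ for all $r<\infty$, so $u$ is continuous. On $\{u\ne0\}$ we have $\sigma=0$, so $u$ is smooth there. ∎

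**Remark 4.2.** The outlet condition in [1] is $\partial_nu-pn=0$. It is obtained by subtracting $\int_D\nabla u^T:\nabla v$ from the left side of (2.4). The left side of (3.3) then becomes $\|\nabla(u-u')\|^2$, and the proofs of Theorems 3.3 and 4.1 are otherwise unchanged.

**Remark 4.3.** For $d\le3$, the existence statements extend to the steady Navier–Stokes equations at any Reynolds number, provided that $\Phi$ is coercive in $H^1$ and one minimises over designs and states together. Indeed, $u_n\rightharpoonup u$ in $H^1$ implies $(u_n\cdot\nabla)u_n\rightharpoonup(u\cdot\nabla)u$ in $L^{3/2}$, which embeds compactly in $V'$. The convective term can therefore be absorbed into $\ell_n$ in Theorem 3.3.

## 5. Relaxation

With a volume constraint and no perimeter penalty, an optimal design need not exist (Section 6.2). By Theorem 3.3, the limiting fluid is at rest wherever solid is present. It can still carry pressure there, and the relaxed energy must account for this.

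Below, $C$ denotes constants that depend only on $d$ and the $q_i$, unless stated otherwise.

### 5.1. The effective energy

A *cell* is a $\mathbb Z^d$-periodic pair $(\chi,\tau)$, where $\chi$ takes values in the vertices of $\Delta$ and $\tau\in L^2_{\rm loc}(\mathbb R^d;\mathbb S)$ is divergence-free. Write $\langle\cdot\rangle$ for the mean over a period. For $k\ge1$, $\theta\in\Delta$, and $S\in\mathbb S$, let
$$
F_k(\chi,\tau;\theta,S)=\langle q(\chi,\tau)\rangle+k\Big(\langle\chi_0|\tau^D|^2\rangle+|\langle\chi\rangle-\theta|^2+|\langle\tau\rangle-S|^2\Big),
$$
$$
W_k(\theta,S)=\inf_{\rm cells}F_k(\chi,\tau;\theta,S),\qquad W=\sup_kW_k. \tag{5.1}
$$
Thus $W(\theta,S)$ is the least limiting energy of composites with phase fractions $\theta$, mean stress $S$, and no shear stress in the fluid. The *relaxed compliance* is
$$
\mathcal C^*(\theta)=\inf\Big\{\int_{\Omega(\theta)}W(\theta,\Sigma):(u,\Sigma)\text{ is a state of }\theta\Big\}. \tag{5.2}
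$$

A cell is a *laminate* if $\chi$ is a periodic step function of $\xi\cdot x$ for some $\xi\in\mathbb Z^d\setminus\{0\}$, and $\chi_0\tau^D=0$. Restricting (5.1) to laminates defines $W_k^{\rm lam}$ and $W^{\rm lam}\ge W$.

The square roots of $W_k$ and $W_k^{\rm lam}$ are $\sqrt k$-Lipschitz in $(\theta,S)$, because each $\sqrt{F_k}$ is. They are bounded by $\sqrt k|S|$, as the choice $\tau=0$ shows.

A singular matrix $N\in\mathbb S$ satisfies $(\operatorname{tr}N)^2\le(d-1)|N|^2$, and therefore
$$
|N|^2\le d\,|N^D|^2. \tag{5.3}
$$
For a cell, the Fourier coefficients satisfy $\hat\tau(\xi)\xi=0$. Applying (5.3) to their real and imaginary parts for $\xi\ne0$ gives
$$
\langle|\tau|^2\rangle\le|\langle\tau\rangle|^2+d\langle|\tau^D|^2\rangle\le C\big(|S|^2+F_k(\chi,\tau;\theta,S)\big). \tag{5.4}
$$

**Lemma 5.1.** *For $i\ge1$, $p\in\mathbb R$, and $0<\rho\le1$, we have $W(e_i,S)=q_i(S)$, $W(e_0,pI)=0$, and*
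$$
W^{\rm lam}\big(\rho e_i+(1-\rho)e_0,S\big)^{1/2}\le\big(\rho\,q_i(S)\big)^{1/2}+C\frac{1-\rho}{\sqrt\rho}|S^D|. \tag{5.5}
$$

*Proof.* Constant cells give $W(e_i,S)\le q_i(S)$ and $W(e_0,pI)=0$.

For the reverse inequality, choose cells $(\chi^k,\tau_k)$ with $F_k\le W_k(e_i,S)+1/k$. Then $\langle\chi_i^k\rangle\to1$ and $\langle\tau_k\rangle\to S$, and $\langle|\tau_k|^2\rangle$ is bounded by (5.4). Hence $\langle\chi_i^k\tau_k\rangle\to S$. Jensen's inequality gives $F_k\ge q_i(\langle\chi_i^k\tau_k\rangle)\to q_i(S)$.

To prove (5.5), first suppose that $S\xi=\lambda\xi$ for some $\xi\in\mathbb Z^d\setminus\{0\}$. Put $N=S-\lambda I$. For any $1$-periodic step function $\psi$ with mean one, the field
$$
\tau=\lambda I+\psi(\xi\cdot x)N \tag{5.6}
$$
is divergence-free, has mean $S$, and satisfies $\tau^D=\psi(\xi\cdot x)S^D$. Take $\psi=1/\rho$ on a layer of phase $i$ with volume fraction $\rho$, and $\psi=0$ in the fluid. The energy is $\rho\,q_i(S+(\rho^{-1}-1)N)$. The triangle inequality and (5.3) give (5.5) for every $W_k^{\rm lam}$. Such matrices $S$ are dense and $W_k^{\rm lam}$ is continuous, so the bound holds for all $S$. ∎

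We next show how to cut off a divergence-free stress inside a thin shell. The shell will be filled with solid, so that the correction puts no shear stress in the fluid.

Fix $s\in(0,1)$. For an open cube $Q$ of side $r$, let $Q'$ be the concentric open cube of side $(1-s)r$, and let $R=Q\setminus\overline{Q'}$. Note that $|R|\le ds|Q|$. Let $\eta\in C_c^\infty(Q;[0,1])$ equal one near $\overline{Q'}$, obtained by scaling a fixed function on the unit cube.

**Lemma 5.2.** *There is a compact linear map $K$ from the divergence-free fields in $L^2(Q;\mathbb S)$ to $L^2(R;\mathbb S)$, with norm at most $C_s$ independently of $r$, such that $T\tau=\eta\tau+1_RK\tau$ satisfies*
$$
T\tau=\tau\ \text{ in }Q',\qquad\int_QT\tau:\varepsilon(v)=0\quad\forall v\in H^1(Q)^d.
$$

*Proof.* Since $\operatorname{div}\tau=0$, we have $\int_Q\eta\tau:\varepsilon(v)=-\int_R(\tau\nabla\eta)\cdot v$. In particular, $\tau\nabla\eta$ is orthogonal to rigid motions. The shell $R$ is a connected Lipschitz domain. By Korn's inequality there is $z\in H^1(R)^d$, unique up to a rigid motion, with
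$$
\int_R\varepsilon(z):\varepsilon(v)=\int_R(\tau\nabla\eta)\cdot v\qquad\forall v\in H^1(R)^d.
$$
Set $K\tau=\varepsilon(z)$. Compactness follows from Rellich's theorem, and the norm is invariant under scaling. ∎

Thus $T\tau$, extended by zero, is divergence-free in $\mathbb R^d$. Taking $v$ linear shows that it has mean zero.

### 5.2. The lower bound

**Lemma 5.3.** *For a convergent sequence as in Theorem 3.3, with $\ell_n=\ell$,*
$$
\int_{\Omega(\theta)}W(\theta,\Sigma)\le\liminf_n\int_Dq(\chi^n,\Sigma_n).
$$

*Proof.* Pass to a subsequence that realises the lower limit, and along which $q(\chi^n,\Sigma_n)\,dx$ and $|\Sigma_n|^2dx$ converge weakly-$*$ to measures $\nu_1$ and $\nu_2$ on $D$. Let $a_1$ and $a_2$ be the densities of their absolutely continuous parts. It suffices to prove that $W(\theta,\Sigma)\le a_1$ a.e. in $\Omega(\theta)$.

Almost every $x\in\Omega(\theta)$ is a differentiation point of both measures and an $L^2$-Lebesgue point of $\theta$, $\Sigma$, and $\varepsilon(u)$, with $\varepsilon(u)(x)=0$. Fix such a point and put $S=\Sigma(x)$. On a small cube $Q$ of side $r$ centred at $x$, define
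$$
\tilde\chi=\chi^n\ \text{in }Q',\qquad\tilde\chi=e_1\ \text{in }R,\qquad\tilde\tau=S+T(\Sigma_n-S).
$$
After periodic extension and scaling, this is a cell with mean stress $S$.

In $Q'$ we have $\tilde\tau=\Sigma_n$. In $R$ we have $\tilde\tau=(1-\eta)S+\eta\Sigma_n+K(\Sigma_n-S)$, and the last term converges strongly to $K(\Sigma-S)$. By (3.4) and the strong convergence of $u_n$,
$$
\limsup_n\|\Sigma_n^D\|_{Q\setminus\Omega^n}\le2\|\varepsilon(u)\|_Q.
$$
Using this cell in (5.1) and letting $n\to\infty$ gives
$$
\begin{aligned}
W_k(\theta(x),S)\le{}&r^{-d}\nu_1(\overline Q)+Cr^{-d}\big(\nu_2(\overline R)+C_s^2\|\Sigma-S\|_Q^2\big)+Cs|S|^2\\
&+4kr^{-d}\|\varepsilon(u)\|_Q^2+2k\Big|r^{-d}\int_Q\theta-\theta(x)\Big|^2+Cks^2 .
\end{aligned}
$$
Since $\nu_2(\overline R)=\nu_2(\overline Q)-\nu_2(Q')$, the limit $r\to0$ yields
$$
W_k(\theta(x),S)\le a_1(x)+Cs\big(a_2(x)+|S|^2\big)+Cks^2.
$$
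Let $s\to0$ and then $k\to\infty$. ∎

### 5.3. Filling an open region

Let $O\subset D$ be open. A *modification* of $\Sigma$ in $O$ is a field that differs from $\Sigma$ by a divergence-free $L^2$ field with compact support in $O$. Modifications preserve (2.4).

A design is *layered in $O$* if it equals $e_1$ in $O$ outside finitely many disjoint closed cubes contained in $O$, and each of these cubes consists of finitely many parallel single-phase layers. It thus describes a solid body with finitely many polyhedral inclusions and cavities.

The diagonal arguments below use that weak-$*$ convergence of relaxed designs is metrisable.

**Lemma 5.4.** *Let $\theta:O\to\Delta$ be measurable, let $\Sigma\in L^2(O;\mathbb S)$ be divergence-free, and suppose that $E=\int_OW(\theta,\Sigma)<\infty$. Then there are designs $\chi^n$ on $O$ and modifications $\Sigma_n$, bounded in $L^2(O)$, such that*
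$$
\chi^n\overset*\rightharpoonup\theta,\qquad\limsup_n\int_Oq(\chi^n,\Sigma_n)\le E,\qquad\int_O\chi_0^n|\Sigma_n^D|^2\to0.
$$
*The same holds with $W^{\rm lam}$ in place of $W$. In that case $\chi^n$ can be chosen layered, with $\chi_0^n\Sigma_n^D=0$.*

*Proof.* Fix $s$ and $k$. Consider the cubes $Q$ of a grid of side $r$ whose closures lie in $O$, and let $\theta_Q$ and $\Sigma_Q$ be the averages over $Q$. Write $o(1)$ for terms that vanish as $r\to0$ with $s$ and $k$ fixed.

For each cube, choose a cell $(\chi_Q,\tau_Q)$ whose value of $F_k$ is within $r$ of $W_k(\theta_Q,\Sigma_Q)$. The averages converge in $L^2$ and $\sqrt{W_k}$ is Lipschitz, so
$$
\sum_Q|Q|\,F_k(\chi_Q,\tau_Q;\theta_Q,\Sigma_Q)\le E+o(1). \tag{5.7}
$$
By (5.4), for small $r$,
$$
\sum_Q|Q|\langle|\tau_Q|^2\rangle\le\Lambda:=C(E+\|\Sigma\|_O^2+1).
$$

For $j\in\mathbb N$, let $\tilde\chi(x)=\chi_Q(jx)$ in each $Q'$, and let $\tilde\chi=e_1$ in the remainder $G=O\setminus\bigcup Q'$. Let
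$$
\tilde\Sigma=\Sigma+T\big(\tau_Q(j\,\cdot)-\Sigma\big)\quad\text{in each }Q,
$$
and let $\tilde\Sigma=\Sigma$ elsewhere. By Lemma 5.2, this is a modification of $\Sigma$.

In $Q'$ we have $\tilde\Sigma=\tau_Q(j\,\cdot)$. Periodic averaging and (5.7) give
$$
\lim_j\int_{O\setminus G}\big(q(\tilde\chi,\tilde\Sigma)+k\tilde\chi_0|\tilde\Sigma^D|^2\big)\le E+o(1),\qquad\lim_j\|\tilde\Sigma\|^2_{O\setminus G}\le\Lambda.
$$

In each shell, $\tilde\Sigma=(1-\eta)\Sigma+\eta\tau_Q(j\,\cdot)+K(\tau_Q(j\,\cdot)-\Sigma)$. Since $\tau_Q(j\,\cdot)\rightharpoonup\langle\tau_Q\rangle$ and $K$ is compact,
$$
\begin{aligned}
\limsup_j\|\tilde\Sigma\|_G^2&\le3\|\Sigma\|_G^2+3ds\Lambda+3C_s^2\sum_Q\|\langle\tau_Q\rangle-\Sigma\|_Q^2\\
&\le Cs\Lambda+6C_s^2E/k+o(1).
\end{aligned}
$$
In the second step we replaced $\Sigma$ by its averages and used (5.7). This bounds the energy in $G$, which contains no fluid.

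Finally, as $j\to\infty$, the design $\tilde\chi$ converges weakly-$*$ to the function that equals $\langle\chi_Q\rangle$ in each $Q'$ and $e_1$ in $G$. By (5.7), the squared $L^2$ distance of this function from $\theta$ is at most $C(E/k+s|O|)+o(1)$.

Let $j\to\infty$, $r\to0$, $k\to\infty$, and $s\to0$, in this order, and extract a diagonal sequence. For $W^{\rm lam}$, choose all the cells to be laminates. Then $\tilde\chi$ is layered and $\tilde\chi_0\tilde\Sigma^D=0$. ∎

Applying the lemma twice removes the residual shear stress from the fluid. We also save a fraction $t$ of the material, which will give room in the volume constraints.

**Proposition 5.5.** *Let $O$, $\theta$, $\Sigma$, and $E=\int_OW(\theta,\Sigma)$ be as in Lemma 5.4, and let $0\le t\le\frac12$. There are layered designs $\chi^n$ and modifications $\Sigma_n$ such that*
$$
\chi^n\overset*\rightharpoonup(1-t)\theta+te_0,\qquad\chi_0^n\Sigma_n^D=0,\qquad\limsup_n\int_Oq(\chi^n,\Sigma_n)\le(1+Ct)E.
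$$

*Proof.* Let $(\hat\chi^n,\hat\Sigma_n)$ be given by Lemma 5.4. Choose $\rho_n\in(0,1]$ tending to zero so slowly that $\rho_n^{-1}\int_O\hat\chi^n_0|\hat\Sigma_n^D|^2\to0$. Put
$$
\theta^n=(1-t)\hat\chi^n+te_0+\rho_n\hat\chi_0^n(e_1-e_0).
$$
Then $\theta^n\overset*\rightharpoonup(1-t)\theta+te_0$. Apply (5.5) with $\rho=1-t$ in the solid of $\hat\chi^n$, and with $\rho=\rho_n$ in its fluid. Together with Assumption 2.1, this gives
$$
\int_OW^{\rm lam}(\theta^n,\hat\Sigma_n)\le(1+Ct)\int_Oq(\hat\chi^n,\hat\Sigma_n)+C\rho_n\|\hat\Sigma_n\|_O^2+\frac C{\rho_n}\int_O\hat\chi_0^n|\hat\Sigma_n^D|^2.
$$
The upper limit of the right side is at most $(1+Ct)E$. Apply the laminate version of Lemma 5.4 to each $(\theta^n,\hat\Sigma_n)$ and diagonalise. ∎

### 5.4. The relaxed problem

For $\delta>0$, the *ersatz compliance* is
$$
\mathcal C_\delta(\chi)=\inf\Big\{\int_Dq(\chi,\Sigma)+\frac1\delta\int_D\chi_0|\Sigma^D-2\varepsilon(u_\chi)|^2:\Sigma\text{ satisfies (2.4)}\Big\},
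$$
with $\mathcal C_\delta(\chi)=\infty$ if $u_\chi$ does not exist. It results from placing an incompressible material of shear modulus $\delta/2$ in the fluid region during the elastic step. The flow still satisfies the exact no-slip condition. We set $\mathcal C_0=\mathcal C$ and note that $\mathcal C_\delta\le\mathcal C$.

An open set $O\subset B$ is an *envelope* of $\theta$ if $\theta=e_0$ a.e. in $B\setminus O$ and $u_\theta=0$ a.e. in $O$. It is the outer shape of the designed body, with arbitrary infill. A design is *polyhedral* if each solid phase meets $B$ in a finite union of convex polytopes, up to null sets. Finally, let $\theta^t$ equal $(1-t)\theta+te_0$ in $B$ and $\bar\chi$ elsewhere.

**Theorem 5.6.** *Let $\theta$ be a relaxed design and let $0\le t\le\frac12$.*

1. *If $\chi^n\overset*\rightharpoonup\theta$ and $0\le\delta_n\to0$, then $\mathcal C^*(\theta)\le\liminf_n\mathcal C_{\delta_n}(\chi^n)$. If these compliances are bounded, then $u_{\chi^n}\to u_\theta$ in $H^1$.*
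2. *If $\mathcal C^*(\theta)<\infty$ and $\theta$ has an envelope $O$, there are designs $\chi^n\overset*\rightharpoonup\theta^t$ with envelope $O$, layered in $O$, such that*
$$
u_{\chi^n}=u_\theta,\qquad\limsup_n\mathcal C(\chi^n)\le(1+Ct)\,\mathcal C^*(\theta).
$$
3. *If $\mathcal C^*(\theta)<\infty$, there are polyhedral designs $\chi^n\overset*\rightharpoonup\theta^t$ such that*
$$
u_{\chi^n}\to u_\theta\ \text{in }H^1,\qquad\limsup_n\mathcal C_\delta(\chi^n)\le(1+Ct)\,\mathcal C^*(\theta)\quad\text{for every }\delta>0.
$$

*In particular, $\mathcal C_\delta$ $\Gamma$-converges to $\mathcal C^*$ for weak-$*$ convergence as $\delta\to0^+$.*

*Proof.* *Part 1.* If the compliances are bounded, almost minimising stresses satisfy (3.4). Apply Theorem 3.3 and Lemma 5.3 to subsequences. The limiting flow is $u_\theta$ for every subsequence, so the whole sequence of flows converges.

For parts 2 and 3, a diagonal argument allows us to fix a state $(u,\Sigma)$ of $\theta$ with finite relaxed energy, and to prove the bounds with that energy in place of $\mathcal C^*(\theta)$. We leave the design and stress unchanged outside $B$. By Lemma 5.1, the exact and relaxed energies agree there.

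*Part 2.* In $O\setminus\Omega(\theta)$ we have $\theta=e_0$ and $\Sigma^D=2\varepsilon(u)=0$, so $W(\theta,\Sigma)=0$. Apply Proposition 5.5 in $O$ and leave everything else unchanged. In the new cavities, $\Sigma_n^D=0=2\varepsilon(u)$, and $u$ vanishes in the new solid. Thus $(u,\Sigma_n)$ is a state of $\chi^n$, and the claim follows.

*Part 3.* We first approximate $A=\Omega(\theta)\cap B$ by open sets on which the flow can be stopped at little cost. Fix $s$. Let $A_r$ be the union of those grid cubes $Q$ of side $r$ for which $\overline Q\subset B$ and $|Q\cap A|\ge|Q|/2$. The grid averages of $1_A$ converge in $L^1$, so $|A_r\triangle A|\to0$.

On each such cube, $u$ vanishes on at least half the volume. Poincaré's inequality gives $\|u\|_Q\le Cr\|\nabla u\|_Q$. The function $\operatorname{div}(\eta u)=\nabla\eta\cdot u$ is supported in $R$ and has mean zero. By Bogovskii's theorem and scaling, there is $z_Q\in H_0^1(R)^d$ with
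$$
\operatorname{div}z_Q=\nabla\eta\cdot u,\qquad\|\nabla z_Q\|_R\le C_s\|\nabla u\|_Q.
$$
Define $\tilde u=(1-\eta)u+z_Q$ in each such cube and $\tilde u=u$ elsewhere. Then $\tilde u\in U$, and $\tilde u$ vanishes in every $Q'$. Since $\nabla u=0$ a.e. in $A$,
$$
\|\nabla(\tilde u-u)\|\le C_s\|\nabla u\|_{A_r\setminus A}\to0\qquad(r\to0).
$$
Letting $r\to0$ and then $s\to0$, we obtain finite unions of open cubes $O_n\subset B$ and fields $\tilde u_n\in U$ such that
$$
|O_n\triangle A|\to0,\qquad\tilde u_n\to u\ \text{in }H^1,\qquad\tilde u_n=0\ \text{in }O_n\cup(\Omega(\theta)\setminus B).
$$

On $O_n$, let $\hat\theta^n$ equal $\theta$ in $A$ and $e_1$ elsewhere. Then
$$
\int_{O_n}W(\hat\theta^n,\Sigma)\le\int_AW(\theta,\Sigma)+C\|\Sigma\|^2_{O_n\setminus A}.
$$
Apply Proposition 5.5 in $O_n$, fill $B\setminus O_n$ with fluid, and diagonalise. This gives polyhedral designs $\chi^n\overset*\rightharpoonup\theta^t$ and stresses $\Sigma_n$ that satisfy (2.4) and the required bound on $\int_Dq(\chi^n,\Sigma_n)$.

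The field $\tilde u_n$ is admissible in (2.1) for $\chi^n$. Thus $u_n=u_{\chi^n}$ exists and $\limsup\mathcal E(u_n)\le\mathcal E(u)$. Since $\Omega(\theta^t)=\Omega(\theta)$, Lemma 3.4 gives $u_n\to u$ in $H^1$.

It remains to estimate the ersatz term. In the fluid inside $O_n$, we have $\Sigma_n^D=0$. In the remaining fluid, $\Sigma_n^D=\sigma+2\varepsilon(u)$, where $\sigma$ vanishes except in $A\setminus O_n$. Hence
$$
\|\Sigma_n^D-2\varepsilon(u_n)\|_{D\setminus\Omega^n}\le2\|\varepsilon(u_n-u)\|+2\|\varepsilon(u)\|_{O_n\setminus A}+\|\sigma\|_{A\setminus O_n}\to0.
$$
This proves part 3. Parts 1 and 3 with $t=0$, and a further diagonal argument, give the $\Gamma$-convergence. ∎

We can now pass to optimal values. Given $\omega_1,\dots,\omega_m>0$, let $\mathcal A^*$ be the set of relaxed designs with $\int_B\theta_i\le\omega_i$ for $i\ge1$. Let $\mathcal A$ be the set of designs in $\mathcal A^*$. Put
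$$
J^*(\theta)=\Phi(u_\theta)+\mathcal C^*(\theta),\qquad J_\delta(\chi)=\Phi(u_\chi)+\mathcal C_\delta(\chi).
$$

**Theorem 5.7.** *Let $\Phi$ be bounded below and continuous in $H^1$.*

1. *If $J^*$ is finite somewhere on $\mathcal A^*$, then it attains its minimum, and*
$$
\min_{\mathcal A^*}J^*=\lim_{\delta\to0^+}\inf_{\mathcal A}J_\delta\le\inf_{\mathcal A}J.
$$
*The equality also holds when $J_\delta$ is restricted to polyhedral designs.*
2. *Let $\mathcal O$ be a family of open subsets of $B$ whose indicator functions form a compact subset of $L^1$. Let $\mathcal A_{\mathcal O}$ and $\mathcal A^*_{\mathcal O}$ consist of the members of $\mathcal A$ and $\mathcal A^*$ that have an envelope in $\mathcal O$. If $J^*$ is finite somewhere on $\mathcal A^*_{\mathcal O}$, then*
$$
\min_{\mathcal A^*_{\mathcal O}}J^*=\inf_{\mathcal A_{\mathcal O}}J.
$$
*The infimum is approached by layered designs with one fixed envelope.*

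*Proof.* Let $\theta\in\mathcal A^*$ have a finite objective. For $t>0$ we have $\int_B\theta_i^t<\omega_i$, so the designs in Theorem 5.6(3) eventually belong to $\mathcal A$. Letting $t\to0$ shows that $\inf J_\delta\le\inf_{\mathcal A^*}J^*$ for every $\delta>0$, even among polyhedral designs.

Now take $\delta_n\to0$ and designs $\chi^n$ within $1/n$ of $\inf J_{\delta_n}$. Their compliances are bounded. By Theorem 5.6(1), a weak-$*$ limit point $\theta\in\mathcal A^*$ satisfies, along the corresponding subsequence,
$$
J^*(\theta)\le\liminf_nJ_{\delta_n}(\chi^n)\le\inf_{\mathcal A^*}J^*.
$$
This proves attainment and the equality in part 1. The inequality follows from $J_\delta\le J$.

For part 2, Theorem 5.6(2) gives $\inf_{\mathcal A_{\mathcal O}}J\le\inf_{\mathcal A^*_{\mathcal O}}J^*$ in the same way. Take a minimising sequence $\chi^n\overset*\rightharpoonup\theta$ for $J$, with envelopes $O_n\to O\in\mathcal O$ in $L^1$. By Theorem 5.6(1), the flows converge strongly and $J^*(\theta)\le\inf_{\mathcal A_{\mathcal O}}J$. Passing to the limit gives $u_\theta=0$ in $O$ and $\theta=e_0$ in $B\setminus O$. Hence $\theta\in\mathcal A^*_{\mathcal O}$ is a minimiser. Applying Theorem 5.6(2) to it proves the last assertion. ∎

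The proof also shows that every weak-$*$ limit point of these almost minimising sequences solves the relaxed problem, and that the corresponding flows converge strongly.

**Remark 5.8.** A minimum feature size $r_0>0$ for the outer shape gives an admissible family $\mathcal O$. Take the sets $B\cap\{\operatorname{dist}(\cdot,X)<r_0\}$ with $X\subset\overline D$ compact. Hausdorff convergence of $X$ implies $L^1$ convergence of these sets, because $\{\operatorname{dist}(\cdot,X)=r_0\}$ has measure zero. Cusps, arbitrarily thin fluid channels, and arbitrarily fine infill remain allowed.

## 6. Examples

### 6.1. Incompressible phases

**Proposition 6.1.** *Suppose that $q_i(\tau)=|\tau^D|^2/(2\mu_i)$ for $i=1,\dots,m$. If $\theta_0<1$, then*
$$
W(\theta,S)=W^{\rm lam}(\theta,S)=\frac{|S^D|^2}{2\bar\mu(\theta)},\qquad\bar\mu(\theta)=\sum_{i=1}^m\theta_i\mu_i.
$$

*Proof.* In (5.6), take layers with fractions $\theta_i$, with $\psi=\mu_i/\bar\mu(\theta)$ in solid $i$ and $\psi=0$ in the fluid. The energy is $|S^D|^2/(2\bar\mu(\theta))$. The density argument in Lemma 5.1 gives the upper bound for all $S$.

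Conversely, for any cell and any trace-free $H\in\mathbb S$, Young's inequality gives
$$
\langle q(\chi,\tau)+k\chi_0|\tau^D|^2\rangle\ge2\langle\tau\rangle:H-\big(2\bar\mu(\langle\chi\rangle)+1/k\big)|H|^2.
$$
Using the remaining two terms of $F_k$ and Young's inequality again, we obtain
$$
W_k(\theta,S)\ge2S:H-2\bar\mu(\theta)|H|^2-C(|H|^2+|H|^4)/k.
$$
Let $k\to\infty$ and choose $H=S^D/(2\bar\mu(\theta))$. ∎

For any number of such phases, the relaxed compliance problem is therefore
$$
\min\int_{\Omega(\theta)}\frac{|\Sigma^D|^2}{2\sum_{i\ge1}\theta_i\mu_i}\quad\text{over }\theta\in\mathcal A^*\text{ and states }(u,\Sigma)\text{ of }\theta.
$$
An optimal microstructure is a simple laminate normal to a principal direction of stress. The trapped fluid transmits the normal stress between the layers.

### 6.2. A sheared coating

Let $D=(0,1)\times(0,3)$. Let $V$ consist of the fields that are periodic in $x_1$ and vanish on $x_2=0$. Take $g=0$, $\ell(v)=\int_0^1v_1(x_1,3)\,dx_1$, and $\Phi=0$. There is one solid, with $q_1(\tau)=|\tau^D|^2$.

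We prescribe a solid plate in $1<x_2<2$ and fluid above it. The task is to support the plate using a volume of at most $\omega\in(0,1)$ in $B=(0,1)^2$.

**Proposition 6.2.** *For this problem, $\inf_{\mathcal A}\mathcal C=2+2/\omega$, and no design attains the infimum.*

*Proof.* For every design, $u=((x_2-2)_+,0)$ is admissible in (2.1) and satisfies its Euler equation. Thus $B$ is an envelope, and every state has $\Sigma^D=0$ in the fluid part of $B$.

Testing (2.4) with $v=(\varphi(x_2),0)$ gives $\int_0^1\Sigma_{12}\,dx_1=1$ for almost every $x_2$. Since
$$
|\Sigma^D|^2=2\Sigma_{12}^2+\tfrac12(\Sigma_{11}-\Sigma_{22})^2,
$$
the Cauchy–Schwarz inequality bounds the energy below by $2$ in the plate and by $2/\omega$ in $B$.

The relaxed design with $\theta_1=\omega$ in $B$ has the constant stress $\Sigma_{12}=1$, $\Sigma_{11}=\Sigma_{22}=0$. By Proposition 6.1, its energy is $2+2/\omega$. Theorem 5.7(2) with $\mathcal O=\{B\}$ gives the value of the infimum.

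Suppose that a design attains it. Its minimising stress then has $\Sigma_{11}=\Sigma_{22}=:\pi$ in $0<x_2<2$. Moreover, $\Sigma_{12}=1$ in the plate and $\Sigma_{12}\in\{0,1/\omega\}$ in $B$. Equilibrium in $0<x_2<2$ becomes
$$
(\partial_1+\partial_2)(\pi+\Sigma_{12})=0,\qquad(\partial_1-\partial_2)(\pi-\Sigma_{12})=0.
$$
In the plate these equations force $\pi$ to be constant. By periodicity, every characteristic meets the plate, so $\Sigma_{12}=1$ a.e. in $B$ as well. This is a contradiction. ∎

Hence the perimeter cannot in general be dropped from Theorem 4.1(1), and an upper bound on the volume cannot be added to Theorem 4.1(2).

## 7. Summary, conclusions, and outlook

For one-way coupled Stokes flow and linear elasticity, a bound on the compliance gives strong compactness of the flows, without any geometric assumption. This yields optimal measurable designs for the perimeter-penalised multi-phase problem. It also yields convergence of a volume-penalised unfitted flow solver, uniformly over all designs of bounded compliance. Without a perimeter penalty, the limiting designs are composites of solid and stagnant fluid, with the energy (5.2).

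Three questions remain open here. First, we have not proved that the designs of Theorem 4.1 are regular, or that their optimal values equal the infima over Lipschitz designs. Second, without the envelope condition we have identified the limit of the ersatz problems, but have not excluded a gap between this limit and the exact problem. The designs in Theorem 5.6(3) may contain blocks held only by the ersatz material. Third, our existence and sharpness results do not cover the convention in which every sealed cavity has zero pressure.
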